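# A sharp lower bound on the optimal Gaussian noise in pseudo-marginal sampling when the jump chain is inefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For general targets and proposals, the standard deviation $\sigma$ of the log-likelihood estimator in the pseudo-marginal algorithm is chosen by minimizing an upper bound on the computing time. This says little about where the computing time itself is smallest. We study the true computing time, assuming that the noise is Gaussian and independent of the parameter, and that an iteration costs a multiple of $1/\sigma^2$. The exact chain and its jump chain are assumed irreducible, with finite integrated autocorrelation times $I$ and $J$. We prove that the computing time decreases strictly in $\sigma$ up to $\sigma_*-C/(1+J)$, where $\sigma_*\approx1.68$ is the value proposed by Doucet, Pitt, Deligiannidis and Kohn for inefficient chains and $C$ is an absolute constant. A Gaussian example shows that neither $\sigma_*$ nor the order of the correction can be improved. A second bound, which does not involve $J$, shows that every optimal $\sigma^2$ is at least $I/(1+I)-0.205$.

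*Keywords:* Asymptotic variance, Jump chain, Metropolis–Hastings algorithm, Pseudo-marginal algorithm, Total positivity.

## 1 Introduction

The pseudo-marginal algorithm (Beaumont, 2003; Andrieu and Roberts, 2009) runs a Metropolis–Hastings chain with an unbiased estimator in place of the likelihood. Its user must choose the standard deviation $\sigma$ of the log-likelihood estimator. For Gaussian noise, Pitt et al. (2012) found the optimum $0.92$ when the proposal equals the target. Sherlock et al. (2015) found $1.81$ for the diffusion limit of a random walk on a product target.

Doucet et al. (2015) treat general targets and proposals. They replace the pseudo-marginal kernel $Q$ by a less efficient kernel $Q^*$ and minimize bounds on its computing time. The minimizers range from $0.92$ to $1.68$, the latter arising when the jump chain of the exact algorithm is very inefficient. They also enclose the optimum for $Q^*$ in an interval, but warn that their lower bounds need not hold for $Q$. Andrieu et al. (2022), Sherlock (2024) and Pitt (2026) likewise tune by minimizing bounds, while Schmon et al. (2021) locate the optimum by simulation for Gaussian targets.

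Locating the optimum for $Q$ calls for a comparison of two positive noise levels. Andrieu and Vihola (2016) show that the asymptotic variance increases with the noise, but not how quickly. Sherlock et al. (2017) give a sharp rate for estimators formed by averaging, which is a different model. For Gaussian noise, the best general lower bound on the optimal $\sigma$ that we can extract from earlier work combines the upper bounds of Doucet et al. (2015) with the fact that noise never helps (Andrieu and Vihola, 2015). It reaches only $0.81$, however inefficient the jump chain is.

This article raises that limit to $1.68$ and shows that it can be raised no further. We bound the logarithmic derivative of the true asymptotic variance with respect to $\sigma^2$, uniformly over targets, proposals and functions of interest. In the limit of an inefficient jump chain, the bound equals the rate for $Q^*$. The value $1.68$, obtained by optimizing a surrogate, is therefore exactly the smallest possible limit of the true optimum in this regime.

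## 2 The pseudo-marginal chain and its computing time

Let $\pi$ be a density on $\Theta\subseteq\mathbb R^d$, let $q(\theta,\vartheta)$ be a proposal density, and put $r_{\rm ex}(\theta,\vartheta)=\pi(\vartheta)q(\vartheta,\theta)/\{\pi(\theta)q(\theta,\vartheta)\}$. The exact kernel $Q_{\rm ex}$ accepts a proposal with probability $\min(1,r_{\rm ex})$, and $\varrho_{\rm ex}(\theta)$ is its overall acceptance probability from $\theta$. The accepted states form the jump chain. Its kernel $\widetilde Q_{\rm ex}$ is reversible with respect to the density proportional to $\pi\varrho_{\rm ex}$. We write $s=\sigma^2$ throughout.

**Assumption 1.** At every $\theta$, the error of the log-likelihood estimator has the $\mathcal N(-s/2,s)$ density $g$. The cost of an iteration is proportional to $1/s$.

From $(\theta,z)$, the kernel $Q$ proposes $(\vartheta,w)$ with density $q(\theta,\vartheta)g(w)$ and accepts with probability $\min\{1,e^{w-z}r_{\rm ex}(\theta,\vartheta)\}$. It is reversible with respect to $\bar\pi(\theta,z)=\pi(\theta)p(z)$, where $p(z)=e^zg(z)$ is the $\mathcal N(s/2,s)$ density.

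The inefficiency ${\rm IF}(h,\Pi)$, or integrated autocorrelation time, is the asymptotic variance of averages of $h$ under $\Pi$ divided by the stationary variance of $h$.

**Assumption 2.** The function $h:\Theta\to\mathbb R$ satisfies $\pi(h)=0$ and $\pi(h^2)=1$. The kernels $Q_{\rm ex}$ and $\widetilde Q_{\rm ex}$ are $\psi$-irreducible, and ${\rm IF}(h,Q_{\rm ex})<\infty$.

Define
$$I={\rm IF}(h,Q_{\rm ex}),\quad J={\rm IF}(h/\varrho_{\rm ex},\widetilde Q_{\rm ex}),\quad V(s)=1+{\rm IF}(h,Q),\quad {\rm CT}(\sigma)={\rm IF}(h,Q)/\sigma^2 .$$
The last quantity is the computing time. Under Assumption 2, Proposition 2 of Doucet et al. (2015) gives
$$\pi(h^2/\varrho_{\rm ex})=(1+I)/(1+J),\qquad J\le I. \tag{1}$$
Hence $1+J$ and $1+I$ are comparable when $\varrho_{\rm ex}$ is bounded away from zero.

The remaining notation concerns the noise alone. Let
$$c_0(z,w)=\frac{p(z)p(w)}{\max(e^z,e^w)},\qquad \varrho_{\rm z}(z)=\frac1{p(z)}\int c_0(z,w)\,dw\ \ge\ \frac1{e^s+e^z}, \tag{2}$$
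where the inequality is Jensen's. A move with $r_{\rm ex}=1$ is accepted at stationarity with probability $\bar\varrho(s)=\iint c_0=2\Phi(-\sigma/\sqrt2)$. Here $\Phi$ is the standard normal distribution function, with density $\varphi$. Put $\ell(s)=-\bar\varrho'(s)/\bar\varrho(s)$, so that
$$s\ell(s)=\frac{x\varphi(x)}{2\Phi(-x)},\qquad x=\sigma/\sqrt2. \tag{3}$$
The normal hazard rate is positive and increasing, so the derivative of (3) in $\sigma$ is bounded below by a positive constant. Thus $s\ell(s)=1$ at a unique point $\sigma_*\approx1.68$. This point minimizes $1/\{s\bar\varrho(s)\}$, the limiting relative computing time of $Q^*$ as $J\to\infty$.

## 3 Main results

### 3.1 Outline

We bound $V'/V$ from above and deduce that the computing time decreases on an interval. Section 3.2 gives a bound that is the same for all chains. Section 3.3 gives the sharp bound for inefficient jump chains, and Section 3.4 applies both to the choice of $\sigma$. Appendix 1 contains the proofs and Appendix 2 gives numerical values.

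The main difficulty is that the invariant distribution of $Q$ changes with $s$. We offset this change by letting the noise diffuse in the same way at every parameter value. The diffusions at the two ends of a move may be correlated. A suitable correlation loses nothing on moves with $r_{\rm ex}=1$ and gives an inequality in the required direction on all other moves.

### 3.2 Growth of the inefficiency for an arbitrary chain

Let $\mu_0$ be the largest constant such that
$$\int_0^\infty\{\chi'(y)^2+(y-y_0)^2\chi(y)^2\}\,dy\ \ge\ \mu_0\int_0^\infty\chi(y)^2\,dy \tag{4}$$
for all $y_0\in\mathbb R$ and all $\chi\in H^1(0,\infty)$. This is the de Gennes constant, $\mu_0=0.5901\ldots$ (Bonnaillie-Noël, 2012).

**Theorem 1.** *Under Assumptions 1 and 2, $V$ is finite, non-decreasing and locally Lipschitz on $(0,\infty)$. For almost every $s$,*
$$sV'(s)/V(s)\le s+(1-\mu_0)/2<s+0.205 .$$

The monotonicity is due to Andrieu and Vihola (2016).

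### 3.3 Growth of the inefficiency when the jump chain is inefficient

Fix $s$. A *system of coefficients* consists of smooth functions $\kappa>0$, $u$, $v$ on $\mathbb R$ and a symmetric $C^2$ function $K$ on $\mathbb R^2$, such that $\kappa,\kappa',v$ grow at most polynomially and
$$u+v=(1+\kappa)/2,\qquad K(z,w)^2\le\kappa(z)\kappa(w).$$
The functions $\kappa$ and $K$ are the variance and covariance of the diffusions mentioned above. The system has *rate* $\nu$ if, for all $z$ and $w$,
$$\partial_z\partial_w\{K(z,w)g(z)p(w)\}-(ug)'(z)\,p(w)+g(z)\,(vp)'(w)\le\nu\, g(z)p(w). \tag{5}$$
Its *penalty* is $\int p^2v^2/\omega$, where
$$\omega(z)=\kappa(z)\int c_0(z,w)\Big[1-\frac{|K(z,w)|}{\{\kappa(z)\kappa(w)\}^{1/2}}\Big]dw .$$
These definitions do not involve $\pi$, $q$ or $h$.

**Proposition 1.** *Suppose that for each $s$ there is a system with rate $\nu(s)\geq0$ and penalty at most $B(s)$, where $\nu$ and $B$ are measurable and locally bounded on $(0,\infty)$. Then, under Assumptions 1 and 2, $V'/V\le\nu+2B/(1+J)$ almost everywhere.*

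The following construction is the main step of the paper.

**Proposition 2.** *For each $s$ there is a system with rate $\ell(s)$. Its penalty $B_*(s)$ is measurable and locally bounded on $(0,\infty)$.*

**Theorem 2.** *Under Assumptions 1 and 2, for almost every $s$,*
$$\frac{V'(s)}{V(s)}\le\ell(s)+\frac{2B_*(s)}{1+J}. \tag{6}$$
*In addition, for every $\delta>0$ and almost every $s$,*
$$\frac{sV'(s)}{V(s)}\le\frac{(1+\delta)(8+9s)}{32}+\frac{(1+\delta)^2(2+25s)e^s}{32\,\delta\,(1+J)}. \tag{7}$$

The leading term of (6) is sharp. The bound (7) has a larger leading term but can be evaluated by hand.

### 3.4 Lower bounds on the optimal noise

**Corollary 1.** *Under Assumptions 1 and 2, ${\rm CT}$ is strictly decreasing on $(0,\sigma_0]$ in each of the following cases:*

1. *$\sigma_0^2\le I/(1+I)-0.205$;*
2. *for some $\delta>0$, the right side of (7) at $s=\sigma_0^2$ is less than $J/(1+J)$.*

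**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that the following statements hold under Assumption 1.*

1. *For all $\pi$, $q$ and $h$ satisfying Assumption 2, ${\rm CT}$ is strictly decreasing on $0<\sigma\le\sigma_*-C_1/(1+J)$.*
2. *For every $J>1$, there are a Gaussian target on $\mathbb R^2$, a Gaussian autoregressive proposal and a linear $h$ that satisfy Assumption 2 with this value of $J$, such that ${\rm CT}$ attains its minimum and every minimizer is less than $\sigma_*-C_2/(1+J)$.*

The next result measures the loss from making the estimator too accurate.

**Corollary 2.** *Fix $0<\sigma_1<\sigma_2$. Along any sequence of problems satisfying Assumptions 1 and 2 with $J\to\infty$,*
$$\liminf\frac{{\rm CT}(\sigma_1)}{{\rm CT}(\sigma_2)}\ge\frac{\sigma_2^2\,\Phi(-\sigma_2/\sqrt2)}{\sigma_1^2\,\Phi(-\sigma_1/\sqrt2)} .$$
*Equality holds along the examples of Theorem 3.*

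In this limit, choosing $0.92$ rather than $\sigma_*$ multiplies the true computing time by at least $1.5$. Choosing $1.2$ multiplies it by at least $1.15$.

**Remark 1.** Part 1 of Theorem 3 is false with $I$ in place of $J$. Take an independent proposal that draws from $\pi$ with probability $\varepsilon$ and otherwise falls outside the support of $\pi$. Then $I=2/\varepsilon-1$ and $J=1$. The formula of Pitt et al. (2012) for $\varepsilon=1$ gives $V=2H/\varepsilon$, where $H(s)=\int p/\varrho_{\rm z}$. By (18) below, ${\rm CT}$ increases for $\sigma\ge\sqrt2$, whatever the value of $\varepsilon$.

As $\varepsilon\to0$, the optimum tends to the minimizer of $H(s)/s$, which Doucet et al. (2015) compute as $\sigma=1.02$. The limiting bound $0.89$ from Part 1 of Corollary 1 therefore cannot be raised above $1.02$.

### 3.5 Discussion

The optima in the diffusion limit of Sherlock et al. (2015) tend to $1.68$ for small steps and to $2$ for large steps. Theorem 3 shows that the lower value requires neither a product target nor a random walk proposal. The simulated optima of Schmon et al. (2021) rise from $1.16$ in one dimension to $1.74$ in fifty, which is consistent with a threshold that increases with $J$.

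Our general bounds are one-sided: they do not say that the optimum is close to $\sigma_*$ in a given problem. We have not evaluated $B_*$ or $C_1$ numerically, and we do not claim that Corollary 1 is sharp. The proofs use both the Gaussian form of the noise and its independence of $\theta$.

## Appendix 1

Put $a(\theta,\vartheta)=\pi(\theta)q(\theta,\vartheta)$ and $a'(\theta,\vartheta)=a(\vartheta,\theta)$, and define
$$c=\min\{a\,p(z)g(w),\ a'g(z)p(w)\},\qquad \Delta_f=f(\theta,z)-f(\vartheta,w).$$
Then $c\ge\min(a,a')c_0$ and $\iint c\,dz\,dw\le\min(a,a')$. Integrals involving $c$ are over $(\theta,z,\vartheta,w)$ unless the variables are shown. The variational formula for the asymptotic variance (Caracciolo et al., 1990; Andrieu and Vihola, 2016, §4) reads
$$V(s)=\sup_{f\in L^2(\bar\pi)}\Big\{4\bar\pi(hf)-\int c\,\Delta_f^2\Big\}. \tag{8}$$
The same formula gives $1+I$ if $f$ ranges over $L^2(\pi)$ and $c$ is replaced by $\min(a,a')$.

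To obtain a regular maximizer, take $\lambda>0$ and adjoin to $\Theta$ a point $\dagger$ of unit reference mass. Set $a(\theta,\dagger)=a(\dagger,\theta)=\lambda\pi(\theta)$ and $f(\dagger,\cdot)=0$. This adds $2\lambda\bar\pi(\varrho_{\rm z}f^2)$ to the integral in (8). Call the resulting supremum $V_\lambda(s)$. It is defined for every $h\in L^2(\pi)$, centred or not.

**Lemma 1.** *We have $1+I\le V(s)\le2e^s(1+I)$. Further, let $\nu,\beta\ge0$ be measurable and locally bounded. Suppose that, for every $\lambda>0$ and every truncation $h1(|h|\le n)$, the function $V_\lambda$ is locally Lipschitz with $V_\lambda'\le\nu V_\lambda+\beta$ almost everywhere. Then*
$$V(s_2)-V(s_1)\le\int_{s_1}^{s_2}(\nu V+\beta)\,ds\qquad(0<s_1<s_2).$$

*Proof.* Restricting (8) to functions of $\theta$ gives the lower bound. The upper bound uses a Cauchy–Schwarz argument close to that of Sherlock (2024). With $\bar f(\theta)=\int f(\theta,z)p(z)\,dz$,
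$$\{\bar f(\theta)-\bar f(\vartheta)\}^2\le\iint p(z)p(w)\max(e^z,e^w)\,dz\,dw\iint c_0\Delta_f^2\,dz\,dw\le2e^s\iint c_0\Delta_f^2\,dz\,dw .$$
Substituting this into (8) gives the upper bound.

As a function of $h$, $V_\lambda^{1/2}$ is a seminorm. Keeping only the added term and using (2) gives $V_\lambda\le4e^s\pi(h^2)/\lambda$. The values for the truncations therefore converge to the value for $h$, locally uniformly in $s$. So the integrated inequality holds for $V_\lambda$ with $h$ itself. Finally, $V_\lambda\uparrow V$ as $\lambda\downarrow0$, by exchanging two suprema. ∎

Given a system of coefficients, define
$$b=\frac{(1-\kappa)z}{2s}+\frac{\kappa'+u-v}2,\qquad L=\tfrac12\kappa\,\partial^2+b\,\partial,\qquad\mathcal L=L_z+L_w+K\partial_z\partial_w .$$
A star denotes the formal adjoint. Since $\partial_sp=-\{(z/(2s)+1/4)p\}'$ and $\partial_sg=-\{(z/(2s)-1/4)g\}'$, direct substitution gives
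$$L^*p-\partial_sp=(vp)',\qquad L^*g-\partial_sg=-(ug)'. \tag{9}$$
Hence the left side of (5) equals $(\mathcal L^*-\partial_s)\{g(z)p(w)\}$.

**Lemma 2.** *Let $h$ be bounded and $\lambda>0$. The supremum defining $V_\lambda(s)$ is attained at a function $f$ that is $C^2$ in $z$, with $f,f_z,f_{zz}=O(e^{3|z|})$ uniformly in $\theta$, and $V_\lambda(s)=\int c\Delta_f^2$. The function $V_\lambda$ is locally Lipschitz. Wherever it is differentiable, and for any system of coefficients,*
$$V_\lambda'(s)=\int\{c\,\mathcal L(\Delta_f^2)-\Delta_f^2\,\partial_sc-c\,\Gamma\}+4\bar\pi(hvf_z), \tag{10}$$
*where*
$$\Gamma=\kappa(z)f_z(\theta,z)^2+\kappa(w)f_z(\vartheta,w)^2-2K(z,w)f_z(\theta,z)f_z(\vartheta,w).$$

*Proof.* Let
$$Tf(\theta,z)=\iint q(\theta,\vartheta)g(w)\min(1,r_{\rm ex}e^{w-z})f(\vartheta,w)\,d\vartheta\,dw,\qquad A=T1+\lambda\varrho_{\rm z}.$$
We solve $Af=h+Tf$. Put $W(z)=e^z+(1+2/\lambda)e^s$. We have
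$$\int g(w)(e^w-e^z)^+dw\le\min(1,e^{s-z})\le\frac{2e^s}{e^s+e^z},$$
so (2) gives $AW-TW\ge\lambda$. The series $f=\sum_{n\ge0}(A^{-1}T)^n(h/A)$ therefore converges to a solution with $|f|\le\|h\|_\infty W/\lambda$.

The acceptance probability is 1-Lipschitz in $z$, so $Tf$, $A$ and $f$ are continuous in $z$. Integrating over those $\vartheta$ with $r_{\rm ex}>0$, we then obtain
$$\partial_zTf=-\int q\int_{w<z-\log r_{\rm ex}}g(w)\,r_{\rm ex}e^{w-z}f(\vartheta,w)\,dw\,d\vartheta,$$
$$\partial_z^2Tf=-\partial_zTf-\int q\,g(z-\log r_{\rm ex})\,f(\vartheta,z-\log r_{\rm ex})\,d\vartheta .$$
These functions and $Tf$ are bounded and continuous in $z$, because $gW$ is bounded and integrable. The same holds for $A$ and its first two derivatives. As $1/A\le(e^s+e^z)/\lambda$, the growth bounds follow.

By reversibility, $\int c\Delta_f\Delta_\phi=2\bar\pi(h\phi)$ for all $\phi\in L^2(\bar\pi)$. Thus $f$ is a maximizer and $V_\lambda=\int c\Delta_f^2$.

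Now hold $f$ fixed and vary $s$ in the objective. The result is a differentiable minorant of $V_\lambda$ that touches it at the original $s$. The bound on $|f|$ makes the derivatives of these minorants locally uniformly bounded. Hence $V_\lambda$ is locally Lipschitz and, where it is differentiable,
$$V_\lambda'=4\iint\pi hf\,\partial_sp\,d\theta\,dz-\int\Delta_f^2\,\partial_sc .$$
By (9) and integration by parts, $\int f\partial_sp\,dz=\int p(Lf+vf_z)\,dz$. Taking $\phi=Lf$ gives
$$4\bar\pi(hLf)=2\int c\Delta_f\Delta_{Lf}=\int c\{\mathcal L(\Delta_f^2)-\Gamma\},$$
which proves (10). ∎

The next lemma is a form of Kato's (1972) inequality that retains the boundary term. Pairs $(\theta,\vartheta)$ with $aa'=0$ have $c=0$ and can be ignored.

**Lemma 3.** *Fix $a,a'>0$ and put $t=\log(a/a')$. Let $F$ be a $C^2$ function on $\mathbb R^2$ whose derivatives of orders zero to two grow at most exponentially. Then*
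$$\iint(c\,\mathcal LF-F\partial_sc)\,dz\,dw=\iint_{w\ne z+t}F\,(\mathcal L^*-\partial_s)c\,dz\,dw-\frac12\int\big[\{\kappa(z)+\kappa(w)-2K\}cF\big]_{w=z+t}\,dz .$$

*Proof.* As a function of $(z,w)$,
$$c\propto\exp\{-(z^2+w^2)/(2s)-|z-w+t|/2\}. \tag{11}$$
The distributions $\partial_z^2c$, $\partial_w^2c$ and $\partial_z\partial_wc$ thus have singular parts equal to $-c$, $-c$ and $c$ times the Dirac distribution in $z-w+t$. This proves the identity for compactly supported $F$. The general case follows by a cut-off, because $c$ has Gaussian tails and the coefficients of $\mathcal L$ grow polynomially. In our applications $(\mathcal L^*-\partial_s)c$ is bounded above by a polynomial multiple of $c$ and $F\geq 0$, so the limit on the right is an ordinary integral. ∎

*Proof of Theorem 1.* Take $\kappa=u=1$ and $v=K=0$ in (10), so that $\Gamma=|\nabla\Delta_f|^2$, the gradient being in $(z,w)$. Fix $(\theta,\vartheta)$ and let $Z$ be the integral over $(z,w)$ of the braces in (10).

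Put $U=\frac12\log c$ and $\chi=e^U\Delta_f$. By (11), the Laplacian of $U$ is $-1/s$ minus the Dirac distribution in $z-w+t$. Expanding the square and integrating by parts gives
$$\iint c\,\Gamma\,dz\,dw=\iint|\nabla\chi-\chi\nabla U|^2=\iint\{|\nabla\chi|^2+(|\nabla U|^2-1/s)\chi^2\}-\int[\chi^2]_{w=z+t}\,dz .$$
In $Z$, this line integral cancels the one from Lemma 3.

On $w<z+t$ we have $c=a'g(z)p(w)$. Write $X=z/s+1/2$ and $Y=w/s-1/2$. Then $(\mathcal L^*-\partial_s)c=Xc$, and
$$X-|\nabla U|^2=X-\frac{X^2+Y^2}4=1-\frac{|(z,w)-(3s/2,s/2)|^2}{4s^2}.$$
The other half-plane gives the same expression with centre $(s/2,3s/2)$. If $R$ is the distance to the nearer centre, it follows that
$$Z\le(1+1/s)\iint\chi^2-\iint\{|\nabla\chi|^2+R^2\chi^2/(4s^2)\}.$$

Translate and rotate the plane, and divide lengths by $(2s)^{1/2}$, so that the centres become $(\pm\sigma/2,0)$. In the new coordinates $(y_1,y_2)$, the last integrand is
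$$\frac1{2s}\big[|\nabla_y\chi|^2+\{(|y_1|-\sigma/2)^2+y_2^2\}\chi^2\big].$$
Apply (4) on each half-line in $y_1$. In $y_2$, use the fact that $-\partial^2+y_2^2$ has lowest eigenvalue $1$. The last integral is then at least $(1+\mu_0)(2s)^{-1}\iint\chi^2$. Integrating over $(\theta,\vartheta)$ gives
$$V_\lambda'\le\{1+(1-\mu_0)/(2s)\}V_\lambda .$$

Lemma 1 transfers the integrated form of this bound to $V$. The weights $e^z$, $z\sim g$, increase in the convex order with $s$, since they are the marginals of a geometric Brownian martingale. Theorem 10(c) of Andrieu and Vihola (2016) states that convex-ordered weights give ordered asymptotic variances. So $V$ is non-decreasing, hence locally Lipschitz, and the differential inequality follows. ∎

*Proof of Proposition 1.* By (5) and the symmetry of $K$, we have $(\mathcal L^*-\partial_s)c\le\nu c$ on both half-planes. The line integral in Lemma 3 is non-negative when $F=\Delta_f^2$. The first two terms in (10) therefore contribute at most $\nu V_\lambda$.

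Next,
$$\Gamma\ge\Big[1-\frac{|K(z,w)|}{\{\kappa(z)\kappa(w)\}^{1/2}}\Big]\{\kappa(z)f_z(\theta,z)^2+\kappa(w)f_z(\vartheta,w)^2\}\geq0.$$
Discard the pairs involving $\dagger$, and use $c\ge\min(a,a')c_0$ and $\int\min(a,a')\,d\vartheta=\pi\varrho_{\rm ex}$. The remaining terms of (10) are at most
$$\iint\pi\,(4hvpf_z-2\varrho_{\rm ex}\,\omega f_z^2)\,d\theta\,dz\le2B\,\pi(h^2/\varrho_{\rm ex}).$$
Truncating $h$ does not increase the right side. Lemma 1 and (1) now give
$$V'\le\nu V+2B(1+I)/(1+J)\le\{\nu+2B/(1+J)\}V .$$ ∎

*Proof of Proposition 2.* We first solve (5) with equality on $z\ge w$. A third derivative is then shown to have constant sign, which yields both the bound on $K^2$ and (5) on $z<w$.

*Step 1: the coefficients.* Write $\zeta=z/s$, $G(z)=\int_z^\infty g$, $P(z)=\int_{-\infty}^zp$ and $k(x)=e^{-x^2/(2s)-x/2}$. The Mills ratios
$$M=G/g=\int_0^\infty e^{-\zeta x}k(x)\,dx,\qquad N=P/p=\int_0^\infty e^{\zeta x}k(x)\,dx$$
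satisfy $M'=(\zeta+\frac12)M-1$ and $N'=(\zeta-\frac12)N+1$. Their ratio $\xi=N/M$ increases from $0$ to $\infty$, with
$$\Lambda=\xi'/\xi=1/M+1/N-1>0 .$$
For $x\geq0$, let
$$i(x)=e^{-x^2/(4s)-x/2}\int_0^xe^{-y^2/(4s)}dy,\qquad j(x)=\tfrac12e^{-x^2/(4s)}\int_x^\infty e^{-y^2/(4s)-y/2}dy,$$
and put $E_\pm(z)=\int_0^\infty e^{\pm\zeta x}j(x)\,dx$. Changing variables to the sum and difference in each double integral gives
$$MN=E_++E_-,\qquad N^2=\int_0^\infty e^{\zeta x}i(x)\,dx,\qquad M^2=\int_0^\infty e^{-\zeta x}i(x)\,dx. \tag{12}$$

By (3), $4j(0)=1/\ell$. Since $xj/s=-2j'-k$, integration by parts gives
$$E_+'=2j(0)+2\zeta E_+-N,\qquad E_-'=-2j(0)+2\zeta E_-+M .$$
Define $D=\ell(E_+-E_-)/(E_++E_-)$. This function is strictly increasing, satisfies $|D|\le\ell$, and solves
$$MND'+(M-N)D=1-\ell(M+N). \tag{13}$$
With $S=D'/\Lambda$, set
$$\kappa=MNS,\qquad u=\tfrac12M(\ell+S+D),\qquad v=\tfrac12N(\ell+S-D),$$
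$$K_0(z,w)=\tfrac12M(z)N(w)\{(S+D)(z)+(S-D)(w)\},\qquad K(z,w)=K_0(z\vee w,z\wedge w).$$
Equation (13) and $MN\Lambda=M+N-MN$ give $u+v=(1+\kappa)/2$. Using $Mg=G$ and $Np=P$, we also find
$$\partial_z\partial_w\{K_0\,g(z)p(w)\}=\tfrac12\{G(S+D)\}'(z)\,p(w)-\tfrac12g(z)\{P(S-D)\}'(w),$$
$$(ug)'=\tfrac12\{G(S+D)\}'-\tfrac12\ell g,\qquad(vp)'=\tfrac12\{P(S-D)\}'+\tfrac12\ell p .$$
So, with $K_0$ in place of $K$ and $\nu=\ell$, (5) is an equality on the whole plane.

*Step 2: a third derivative.* Define $\Psi$ on $(0,\infty)$ by
$$\Psi\{\xi(z)\}=\xi(z)D(z)=\ell(E_+-E_-)/M^2 .$$
Then $\Psi'(\xi)=S+D$ and $|\Psi(r)|\le\ell r$. We claim that $m=-\Psi'''$ is strictly positive. The proof uses the classical sign-change argument for Laplace transforms (Karlin, 1968).

Suppose that $\Psi'''$ vanishes at $\xi(z_0)$, and let $a_0+a_1r+a_2r^2$ be the quadratic Taylor polynomial of $\Psi$ there. Then
$$\ell(E_+-E_-)-a_0M^2-a_1MN-a_2N^2$$
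has a zero of order at least four at $z_0$. By (12), this function equals $\int_{\mathbb R}e^{\zeta x}\psi(x)\,dx$, where
$$\psi(x)=(\ell-a_1)j(x)-a_2i(x),\qquad\psi(-x)=-(\ell+a_1)j(x)-a_0i(x)\qquad(x>0).$$
Hence $e^{z_0x/s}\psi(x)$ is orthogonal to all polynomials of degree at most three.

The ratio
$$\frac{i(x)}{j(x)}=\frac{2\int_0^xe^{-y^2/(4s)}dy}{\int_0^\infty e^{-(x+y)^2/(4s)-y/2}dy}$$
is strictly increasing. So $\psi$ changes sign at most once on each half-line, and at most three times in all. It is not almost everywhere zero, since $\psi(0+)-\psi(0-)=2\ell j(0)$. Some non-zero polynomial of degree at most three therefore has a non-negative product with $\psi$, which contradicts orthogonality.

Thus $\Psi'''$ has constant sign. It follows that $\Psi''$ is monotone. So is
$$r^3(\Psi/r)''=r^2\Psi''-2r\Psi'+2\Psi,$$
whose derivative is $r^2\Psi'''$. Because $\Psi/r$ is bounded, the limits of these monotone functions must satisfy
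$$\lim_{r\to\infty}\Psi''(r)=0,\qquad\lim_{r\to0}\,(r^2\Psi''-2r\Psi'+2\Psi)=0. \tag{14}$$
If $\Psi'''$ were positive, $\Psi$ would be concave with $\Psi(0+)=0$, and $\Psi/r$ would be non-increasing. But $D$ is strictly increasing. This proves the claim.

*Step 3: the two inequalities.* Write $\xi=\xi(z)$ and $\eta=\xi(w)$. Then
$$K_0(z,w)=\tfrac12M(z)M(w)\big[\eta\{\Psi'(\xi)+\Psi'(\eta)\}-2\Psi(\eta)\big].$$
For $\eta\le\xi$, integrate by parts on $(0,\eta)$, $(\eta,\xi)$ and $(\xi,\infty)$, using (14). This gives
$$K(z,w)=\tfrac12M(z)M(w)\int_0^\infty(\xi\wedge r)(\eta\wedge r)\,m(r)\,dr, \tag{15}$$
which extends to all $z,w$ by symmetry. As $K(z,z)=\kappa(z)$, the Cauchy–Schwarz inequality yields $K^2\le\kappa(z)\kappa(w)$.

For $z<w$, the error formula for the trapezoidal rule gives
$$\frac{K-K_0}{M(z)M(w)}=\Psi(\eta)-\Psi(\xi)-\frac{\eta-\xi}2\{\Psi'(\xi)+\Psi'(\eta)\}=\frac12\int_\xi^\eta(r-\xi)(\eta-r)\,m(r)\,dr .$$
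This vanishes to third order on the diagonal, so $K$ is $C^2$. It also shows that
$$g(z)p(w)(K-K_0)=\frac12\int_{\xi(z)}^{\xi(w)}\big[G(z)\{r-\xi(z)\}\big]\big[P(w)\{1-r/\xi(w)\}\big]m(r)\,dr. \tag{16}$$
On the range of integration, the first bracket decreases in $z$ and the second increases in $w$. Each vanishes at the corresponding endpoint, so applying $\partial_z\partial_w$ produces no boundary terms. The mixed derivative of (16) is therefore non-positive. Together with Step 1, this proves (5) with $\nu=\ell$.

*Step 4: growth and penalty.* All bounds in this step are locally uniform in $s$. Each of $M$, $N$ and $E_\pm$ is the integral over $x>0$ of $e^{\pm\zeta x-x^2/(4s)}$ times a positive decreasing function. After normalization, the integrand is stochastically smaller than a $\mathcal N(2|z|,2s)$ variable conditioned to be positive. The first two derivatives of $\log M$, $\log N$ and $\log E_\pm$ thus grow at most polynomially.

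Both $\Lambda$ and $\Lambda_1=\{\log(E_+/E_-)\}'$ equal $1/s$ times the sum of two means of such densities. One of the two means is at least its value at $z=0$, so $\Lambda$ and $\Lambda_1$ are bounded away from zero. Moreover,
$$S=\frac{2\ell\Lambda_1}{\Lambda}\frac{E_+E_-}{(E_++E_-)^2},\qquad\kappa=\frac{2\ell\Lambda_1}\Lambda\frac{E_+E_-}{E_++E_-},$$
and $\min(E_+,E_-)$ lies between a positive multiple of $1/(1+|z|)$ and $E_+(0)$. Hence $S$, $\kappa$, $1/\kappa$ and $\kappa'$ grow at most polynomially. So does $u$ on $z\ge0$, where $M$ is bounded, and so does $v$ on $z\le0$, where $N$ is bounded. The identity $u+v=(1+\kappa)/2$ extends both bounds to $\mathbb R$.

Let $e_z$ be the unit vector in $L^2\{m(r)dr\}$ proportional to $r\mapsto\xi(z)\wedge r$, and put $\gamma=\min(g,p)$. By (15) and $c_0(z,w)\ge\gamma(z)\gamma(w)$,
$$\omega(z)\ge\kappa(z)\gamma(z)\int\gamma(w)(1-\langle e_z,e_w\rangle)\,dw\ge\kappa(z)\gamma(z)\Big\{\int\gamma-\Big\|\int\gamma(w)e_w\,dw\Big\|\Big\}.$$
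The last factor is positive because the $e_w$ are distinct. It is continuous in $s$ by dominated convergence, since the squared norm equals $\iint\gamma(z)\gamma(w)K(z,w)\{\kappa(z)\kappa(w)\}^{-1/2}$. Thus $p^2v^2/\omega$ is at most a polynomial times $(1+e^z)p(z)$, and $B_*$ is locally bounded. It is measurable because its integrand is jointly measurable in $(s,z)$. ∎

*Proof of Theorem 2.* Propositions 1 and 2 give (6). For (7), put $\tau=(1+\delta)/8$, $X=z/s+1/2$ and $Y=w/s-1/2$. Take
$$\kappa=2\tau+\delta,\qquad K=2\tau,\qquad u(z)=\tau(3-X),\qquad v(w)=\tau(3+Y).$$
At a common argument, $u+v=5\tau=(1+\kappa)/2$. The left side of (5), divided by $g(z)p(w)$, is
$$\tau\{2/s+3(X-Y)-(X-Y)^2\}\le\tau(2/s+9/4).$$
Here $\omega=\delta p\varrho_{\rm z}$. The variable $Y$ is $\mathcal N(0,1/s)$ under $p(w)$ and $\mathcal N(1,1/s)$ under $e^{w-s}p(w)$. By (2), the penalty is therefore at most $\tau^2e^s(25+2/s)/\delta$. Proposition 1 gives (7). ∎

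*Proof of Corollary 1.* The function $(V-1)/s$ has negative derivative wherever $sV'/V<1-1/V$. By Lemma 1 and (1),
$$1-1/V\ge I/(1+I)\ge J/(1+J).$$
The bounds of Theorem 1 and (7) increase with $s$, so it suffices to check them at $\sigma_0^2$. ∎

*Proof of Theorem 3.* For Part 1, take $C_1\ge2\sigma_*$, so that the claim is empty when $J<1$. If $J\ge1$, Corollary 1 covers $s\le1/4$. On $[1/4,\sigma_*^2]$, (6) shows that the derivative of ${\rm CT}$ is negative at almost every point where
$$1-s\ell(s)>\{1+2sB_*(s)\}/(1+J).$$
The numerator is bounded on this interval. By (3), the left side is at least a fixed positive multiple of $\sigma_*-\sigma$. A large enough $C_1$ proves Part 1.

For Part 2, let $\pi$ be the standard normal density on $\mathbb R^2$. Propose $\vartheta_1\sim\mathcal N(0,1)$ and, independently, $\vartheta_2\sim\mathcal N(\beta\theta_2,1-\beta^2)$. Take
$$h=(1-\varepsilon)^{1/2}\theta_1+\varepsilon^{1/2}\theta_2,\qquad\varepsilon\in(0,1).$$
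The proposal is $\pi$-reversible, so $r_{\rm ex}=\varrho_{\rm ex}=1$. The autocorrelation of $h$ at lag $n\ge1$ is $\varepsilon\beta^n$. Choose $\beta\in(0,1)$ so that $I=1+2\varepsilon\beta/(1-\beta)$ equals the given $J$.

Since $r_{\rm ex}=1$, the kernel $Q$ coincides with $Q^*$. All proposal densities are positive and $V$ is finite, so Theorem 1 of Doucet et al. (2015) applies. With $H(s)=\int p/\varrho_{\rm z}\geq1/\bar\varrho$, it reads
$${\rm IF}(h,Q)=\frac{J-1}{\bar\varrho}+2H-1+2\varepsilon\Big(H-\frac1{\bar\varrho}\Big)\sum_{n\ge1}\beta^n\phi_n. \tag{17}$$
Here the $\phi_n$ are the autocorrelations of $1/\varrho_{\rm z}$ under the jump chain of the noise. They depend only on $s$, and are non-negative and summable by Lemma 3 of that paper. Consequently
$${\rm CT}(\sigma)\ge F(s)=\{(J-1)/\bar\varrho+2H-1\}/s,$$
and ${\rm CT}(\sigma)\to F(s)$ pointwise as $\varepsilon\to0$ with $J$ fixed. The continuous function ${\rm CT}$ attains its minimum, because $F$ diverges at $0$ and $\infty$.

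At $z=s/2+\sigma x$ we have $\varrho_{\rm z}=\Phi(-x-\sigma)+e^{-\sigma x-\sigma^2/2}\Phi(x)$. The inequality $\varphi(y)\ge y\Phi(-y)$ gives $-\partial_\sigma\varrho_{\rm z}\ge(x+\sigma)\varrho_{\rm z}$ at fixed $x$. Since $1/\varrho_{\rm z}$ increases with $x$,
$$\frac{dH}{d\sigma}\ge\int\frac{x+\sigma}{\varrho_{\rm z}}\,\varphi(x)\,dx\ge\sigma H,\qquad\text{that is,}\qquad H'(s)\ge H(s)/2. \tag{18}$$
For $s\ge2$, it follows that
$$s^2F'(s)\ge1-(J-1)\{1-s\ell(s)\}/\bar\varrho(s).$$
The right side is positive for $\sigma\ge\sigma_*$. By (3), it remains positive for $\sigma\ge\sigma_1=\sigma_*-2C_2/(1+J)$, provided $C_2$ is a small enough absolute constant. We also take $C_2$ small enough that $\sigma_1\geq\sqrt2$.

Put $\sigma_2=\sigma_*-C_2/(1+J)$. For small $\varepsilon$,
$${\rm CT}(\sigma_1)<F(\sigma_2^2)\le\inf_{\sigma\ge\sigma_2}{\rm CT}(\sigma),$$
so every minimizer is less than $\sigma_2$. ∎

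*Proof of Corollary 2.* Integrating (6) gives
$$\limsup V(\sigma_2^2)/V(\sigma_1^2)\le\bar\varrho(\sigma_1^2)/\bar\varrho(\sigma_2^2).$$
As $V\ge1+J\to\infty$, the same holds with $V-1$ in place of $V$. For the examples, (17) gives ${\rm IF}(h,Q)/J\to1/\bar\varrho$. ∎

## Appendix 2

Table 1 lists lower bounds on every minimizer of the true computing time. For the first row, let $U_J$ be the minimized upper bound on ${\rm CT}/I$ in Table 1 of Doucet et al. (2015). Since ${\rm CT}(\sigma)/I\ge1/\sigma^2$, every minimizer is at least $U_J^{-1/2}$. The intervals for the minimizer printed in their table concern $Q^*$ and do not apply to $Q$.

In the second row, the entries for $J=1$ and $10$ use Part 1 of Corollary 1 and $I\ge J$. The next three use Part 2 with $\delta=0.35$, $0.25$ and $0.125$, for which the right side of (7) is below $0.959$, $0.980$ and $0.990$. The last entry follows from Theorem 3 and is sharp.

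**Table 1.** *Lower bounds on the optimal $\sigma$ for $Q$, under Assumptions 1 and 2.*

| $J$ | 1 | 10 | 25 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|---|
| From earlier bounds | 0.43 | 0.66 | 0.73 | 0.78 | 0.81 | 0.81 |
| This article | 0.54 | 0.83 | 0.90 | 1.12 | 1.38 | 1.68 |
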